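\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Best Possible Efficiency of Simple Mechanisms\\ for Divisible Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how efficient a simple mechanism can be when $m$ divisible resources are sold to agents with independent private concave valuations. The proportional allocation mechanism is known to have a Bayesian Price of Anarchy (PoA) of at least $\sqrt m/2$ in this setting. We show that capping each agent's share of each resource reduces the PoA to at most $(1+o(1))\ln m/\ln\ln m$. We then prove that this is optimal, including the leading constant, among all mechanisms in which each agent sends one message of $2^{m^{o(1)}}$ bits, and among all monotone mechanisms with one real bid per resource. The lower bound uses polylogarithmically many agents. It holds for every strategy profile, even when the mechanism knows the prior. Next, we show that with $r$ rounds of messages of at most $2^{\sqrt m}$ bits the loss is still $\Omega\big(\frac1r(\ln m/\ln\ln m)^{1/r}\big)$, so no fixed number of rounds gives a constant guarantee. Finally, we extend the upper bound to budgets and to the polyhedral environment.
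\end{abstract}

\section{Introduction}

A network operator who sells bandwidth cannot ask its users for their entire valuation functions. Kelly's \emph{proportional allocation mechanism}~\cite{Kel97} asks for only one number per resource. Each agent pays her bids, and each resource is divided in proportion to the bids placed on it. Johari and Tsitsiklis~\cite{JT04} showed that little is lost in this way when valuations are concave and commonly known: the Price of Anarchy (PoA) of pure equilibria is $4/3$, for any number $m$ of resources.

Christodoulou, Sgouritsa and Tang~\cite{CST16} examined the same mechanism under private information. For subadditive valuations they proved that the Bayesian PoA is $2$, and that no simple mechanism has a better guarantee for approximate equilibria. For concave valuations they found that the Bayesian PoA is at least $\sqrt m/2$. The cause is complementarity. A user who needs all the links of a path has a concave valuation, and she must protect herself on every link against a rival who may appear on any one of them.

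This leaves a basic question for the standard model of network pricing. Is the failure a defect of the proportional rule, or must every simple mechanism fail? There is good reason to hope for a constant bound. The general method for proving lower bounds against simple mechanisms, due to Roughgarden~\cite{Rou14}, starts from a lower bound on nondeterministic communication. For concave valuations, an optimal allocation can be verified from $m$ prices~\cite{NS06}, so this method has nothing to start from.

We show that no constant is achievable, and we find the exact asymptotics. \emph{For independent concave valuations, the best Bayesian PoA of a simple mechanism is}
\[
(1+o(1))\,\frac{\ln m}{\ln\ln m}.
\]
Here a simple mechanism may use messages of $2^{m^{o(1)}}$ bits, or one real bid per resource with a monotone allocation rule.\footnote{Both cases, and others, are covered by a single notion of \emph{dimension} (Definition~\ref{def:dim}). For messages of $2^{o(m)}$ bits we still obtain a lower bound that tends to infinity.}

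The upper bound (Theorem~\ref{thm:upper}) is attained by a small change to Kelly's rule: no agent may receive more than a $1/L$ fraction of any resource, where $L\approx\ln m/\ln\ln m$. The mechanism still uses no prior, charges each agent her bids, and sells each resource separately. With the cap, a price can be far above its usual level only if many agents bid high together. Independent agents rarely do so. For $m=10^6$ our bound is $14$, while the PoA without the cap is at least $500$.

The lower bound (Theorem~\ref{thm:lower}) is our main technical result. We construct one product distribution on which every simple mechanism loses a factor of $(1-o(1))\ln m/\ln\ln m$ under \emph{every} strategy profile. It therefore applies to exact equilibria, to the best equilibrium, and to mechanisms designed for the prior. The valuations are those of multipath routing: each agent has a private and very large family of routes, and values the total flow she can send. The agents almost always have compatible routes, but finding them takes interaction.

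Next, we ask whether a little interaction removes the loss. We prove that $r$ rounds, with messages of at most $2^{\sqrt m}$ bits, still lose a factor of $\Omega\big(\frac1r(\ln m/\ln\ln m)^{1/r}\big)$ on independent valuations (Theorem~\ref{thm:rounds}). A constant guarantee thus needs $\Omega(\ln\ln m/\ln\ln\ln m)$ rounds. Finally, we extend the lower bound of $2$ for subadditive valuations to exact Bayesian equilibria, and we show that the capped mechanism also handles budgets and polyhedral constraints. When routes are short, its guarantee depends only on their length.

Our upper bounds need independent bids. They do not cover correlated valuations or coarse correlated equilibria. For $r\ge2$ rounds we do not have a matching upper bound.

\medskip
{\bf Related Work.}
Much of the work on improving Kelly's mechanism assumes complete information. See Johari and Tsitsiklis~\cite{JT09}, Yang and Hajek~\cite{YH07} and, for a single resource, Caragiannis, Fotakis and Skoulakis~\cite{CFS26}. Constant Bayesian bounds are known for one resource~\cite{CV16} and for valuations without complements~\cite{ST13,CST16}. Our deviation samples the other agents' valuations as in~\cite{ST13}, and is scaled by expected bids as in~\cite{CV16}.

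It is well known that allocation becomes easier when each agent is small relative to the supply. This idea appears in randomized rounding~\cite{RT87}, in multi-unit combinatorial auctions~\cite{BGN03}, and in PoA bounds for large games~\cite{FILRS16}. Ezra, Schoepflin and Shaulker~\cite{ESS24} restrict capacities in the VCG mechanism for divisible goods in order to increase consumer surplus. The ratio $\ln m/\ln\ln m$ also arises as a lower bound for oblivious routing of random demands~\cite{HKLR06}, where the users do not communicate at all.

Dobzinski, Nisan and Oren~\cite{DNO14} initiated the study of lower bounds for allocation with limited interaction; see also~\cite{ANRW15,Ass17,DRV22}. These results concern indivisible goods, and their hard distributions are correlated. For subadditive bidders this is unavoidable, since one round gives a constant factor under independence~\cite{FFGL13}. To our knowledge, no superconstant lower bound for all simple mechanisms was known for independent concave valuations. Our multi-round proof uses pointer chasing and round elimination~\cite{NW93,MNSW98}. The resulting bound has the same form as that of Adler et al.~\cite{ACMR98} for parallel load balancing, which holds for a restricted class of protocols.

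\section{Preliminaries}

We sell $m$ divisible resources, each in unit supply, to $n$ agents. An allocation gives agent $i$ a vector $x_i\in[0,1]^m$, where $\sum_i x_{ij}\le1$ for every resource $j$. Her valuation $v_i:[0,1]^m\to\mathbb R_+$ is non-decreasing and has $v_i(\mathbf 0)=0$. It is \emph{subadditive} if $v_i(x+y)\le v_i(x)+v_i(y)$ whenever $x+y\in[0,1]^m$. Concave valuations and subadditive valuations both satisfy
\begin{equation}\label{eq:scale}
v_i(x/L)\ge v_i(x)/L\qquad\text{for every positive integer }L.
\end{equation}

\begin{definition}
A \emph{route} is a nonempty set of resources. The \emph{route valuation} of a finite family $\mathcal R$ of routes is
\[
v(x)=\max\Big\{\sum_{R\in\mathcal R}f_R\;:\;f\ge0,\ \sum_{R\ni j}f_R\le x_j\text{ for all }j\Big\}.
\]
\end{definition}

Route valuations are non-decreasing, continuous and concave. Throughout, the valuations are drawn \emph{independently} from known distributions $D_i$ with $\E[v_i(\mathbf 1)]<\infty$. We write $\psi(z)=\ln z/\ln\ln z$.

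\medskip
{\bf Equilibria and Price of Anarchy.}
In a mechanism, each agent chooses an action $b_i$, and the profile $\bb$ determines an allocation $x(\bb)$ and payments. The utility $u_i$ is value minus payment. A \emph{strategy} maps an agent's valuation to a possibly random action. A strategy profile is an \emph{$\epsilon$-Bayesian equilibrium} if no agent, given her valuation, can gain more than $\epsilon$ in expectation by changing her action. For $\epsilon=0$ it is a \emph{Bayesian equilibrium}.

The social welfare is $\SW(\bb)=\sum_i v_i(x_i(\bb))$. Let $\oo(\vv)$ be an optimal allocation for the valuation profile $\vv$, and let $\OPT=\E[\sum_i v_i(o_i(\vv))]$. The Bayesian PoA is the supremum of $\OPT/\E[\SW(\bb)]$ over priors and Bayesian equilibria.

\medskip
{\bf Simple Mechanisms.}
Roughgarden~\cite{Rou14} measures simplicity by the number of actions, which excludes real bids. One cannot just count real numbers instead, because a single real can encode a whole valuation. The following notion treats both kinds of message. Recall that the VC dimension of a set family is the largest size of a set on which the family induces all subsets.

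\begin{definition}\label{def:dim}
For an agent $i$, an action $b_i$ and a threshold $\tau\in(0,1)$, let
\[
S_{i,\tau}(b_i)=\{(\bb_{-i},j):x_{ij}(b_i,\bb_{-i})>\tau\}.
\]
A mechanism has \emph{dimension at most $d$}, for an integer $d\ge1$, if the family $\{S_{i,\tau}(b_i)\}_{b_i}$ has VC dimension at most $d$ for all $i$ and $\tau$. For a randomized mechanism we require this for every outcome of its coins.
\end{definition}

\begin{proposition}\label{prop:dim}
(a) A mechanism with at most $2^d$ actions per agent has dimension at most $d$.
(b) Suppose that actions are vectors $(b_{ij})_{j\in[m]}$ of reals, and that $x_{ij}$ depends on $b_i$ only through $b_{ij}$ and is non-decreasing in it. Then the dimension is at most $m$.
\end{proposition}

\begin{proof}
Part (a) holds because $2^d$ sets cannot shatter $d+1$ points. For (b), among any $m+1$ points two have the same resource $j$. Each of the two belongs to $S_{i,\tau}(b_i)$ for an upward closed set of values of $b_{ij}$. These two sets are nested, so the pair is not shattered.
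\end{proof}

We call the mechanisms in (b) \emph{monotone}. They include the scale-free mechanisms of~\cite{CST16}.

\medskip
{\bf Capped Proportional Allocation.}
Fix a positive integer $L$. Agent $i$ bids $b_{ij}\ge0$ on each resource $j$ and pays $\sum_j b_{ij}$. The price of resource $j$ and her share of it are
\[
p_j=\inf\Big\{p>0:\sum_{l\in[n]}\min\Big\{\frac1L,\frac{b_{lj}}p\Big\}\le1\Big\},
\qquad
x_{ij}=\min\Big\{\frac1L,\frac{b_{ij}}{p_j}\Big\}.
\]
If $p_j=0$, then at most $L$ bids are positive; each of them receives $1/L$, and zero bids receive nothing. The allocation is always feasible, and $L=1$ gives Kelly's mechanism.

The rule is monotone. Raising $b_{ij}$ cannot lower $p_j$. If $p_j$ stays the same, then $x_{ij}$ does not fall. If $p_j$ rises, then the resource is sold out at the new price and no other share has grown, so again $x_{ij}$ does not fall.

\section{Concave Valuations}

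In this section we prove matching upper and lower bounds for simple mechanisms.

\subsection{Upper bound}

For $L\ge2$ let $\gamma_L=e^{L-2}/(L-1)^{L-1}$. Let $L(m)$ be the least integer $L\ge2$ with $m\gamma_L\le1/L$. Taking logarithms gives $L(m)=(1+o(1))\psi(m)$. The next lemma says that an agent who bids at the \emph{expected} prices obtains a $1/L$ fraction of her target, except on a few resources.

\begin{lemma}\label{lem:dev}
Let $L\ge2$. Suppose that the agents bid independently and that $\mu_j=\sum_l\E[b_{lj}]$ is finite for all $j$. For each agent $i$ there is a random set $F$ of resources, determined by $\bb_{-i}$, such that $\Pr[j\in F]\le\gamma_L$ for all $j$ and the following holds. If $y\in[0,1]^m$ and $a_{ij}>y_j\mu_j$ for all $j$, then $x_{ij}(a_i,\bb_{-i})\ge y_j/L$ for every $j\notin F$.
\end{lemma}

\begin{proof}
If $\mu_j=0$, put $j$ in $F$ when some other agent bids positively on it. This has probability zero, and otherwise agent $i$ receives $1/L$.

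If $\mu_j>0$, let $Y_j=\sum_{l\ne i}\min\{1,b_{lj}/\mu_j\}$, and put $j$ in $F$ when $Y_j>L-1$. The summands are independent, lie in $[0,1]$, and have total mean at most $1$. Hence $\E[z^{Y_j}]\le e^{z-1}$ for $z\ge1$. Markov's inequality with $z=L-1$ gives $\Pr[j\in F]\le\gamma_L$.

For $j\notin F$, the total demand at price $L\mu_j$ is at most $Y_j/L+1/L\le1$. So $p_j\le L\mu_j$, and $x_{ij}\ge\min\{1/L,\,a_{ij}/(L\mu_j)\}\ge y_j/L$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let the valuations be independent and satisfy~\eqref{eq:scale}, as concave valuations do. With $L=L(m)$, the Bayesian PoA of capped proportional allocation is at most
\[
L+2=(1+o(1))\frac{\ln m}{\ln\ln m}.
\]
Moreover, if bids are restricted to multiples of $\xi>0$, then every $\epsilon$-Bayesian equilibrium has expected welfare at least $\OPT/(L+2)-n(\epsilon+m\xi)$.
\end{theorem}

\begin{proof}
Fix an $\epsilon$-Bayesian equilibrium. Its bids are independent. Their expectations are finite, because bidding zero guarantees utility zero. Define $\mu_j$ as in Lemma~\ref{lem:dev}. By the union bound, $F$ is empty with probability at least $1-1/L$. So by~\eqref{eq:scale}, any bid with $a_{ij}>y_j\mu_j$ for all $j$ satisfies
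\begin{equation}\label{eq:dev}
\E_{\bb_{-i}}\big[v_i(x_i(a_i,\bb_{-i}))\big]\ge\Big(1-\frac1L\Big)\frac{v_i(y)}L\ge\frac{v_i(y)}{L+2}.
\end{equation}

Consider the following deviation of agent $i$. She draws a fresh sample $\mathbf w_{-i}$ of the other valuations and sets $y=o_i(v_i,\mathbf w_{-i})$. On each resource $j$ she bids the least multiple of $\xi$ that exceeds $y_j\mu_j$. The pair $(v_i,y)$ is independent of $\bb_{-i}$ and is distributed as $(v_i,o_i(\vv))$. Therefore
\[
\E[u_i(\bb)]\ge\frac{\E[v_i(o_i(\vv))]}{L+2}-\sum_j\mu_j\E[o_{ij}(\vv)]-m\xi-\epsilon.
\]
Sum over $i$ and use $\sum_i o_{ij}(\vv)\le1$. Since the expected total payment is $\sum_j\mu_j$, we get
\[
\E[\SW(\bb)]=\sum_i\E[u_i(\bb)]+\sum_j\mu_j\ge\frac{\OPT}{L+2}-n(\epsilon+m\xi).
\]
With unrestricted bids the same deviation is available for every $\xi>0$. Letting $\xi\to0$, with $\epsilon=0$, gives the first claim.
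\end{proof}

\begin{remark}
As in Kelly's mechanism, real bids can leave an uncontested agent without a best response. The grid removes this problem. Bids above $v_i(\mathbf 1)$ are dominated, so for finitely supported priors the game is effectively finite and has an exact equilibrium. If values are at most $H$, a bid vector then takes $O(m\log(2+H/\xi))$ bits.
\end{remark}

\begin{remark}
The proof uses only lower bounds on the shares, so unsold capacity can be handed out in any way. One can also collect two bid vectors from each agent, and run the capped mechanism with probability $\alpha$ and Kelly's mechanism otherwise. An equilibrium of this game induces an equilibrium of each part. Its PoA is thus at most $(L+2)/\alpha$ for concave valuations and, by~\cite{CST16}, at most $2/(1-\alpha)$ for subadditive ones.
\end{remark}

\subsection{Lower bound for all simple mechanisms}

We first describe the idea. Each agent $i$ holds a private \emph{label} $\theta_i$, and has one route for every guess $\pi$ of the other agents' labels. The routes for the true profile $\theta$ are almost always disjoint.

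Two devices stop the mechanism from using them. A guess that is far from $\theta$ leads through a \emph{bottleneck}, which can carry only about a $1/k$ fraction of the optimal flow, where $k\approx\psi(m)$. A guess that is right about agent $l$ needs a particular \emph{key} resource, which depends on $\theta_l$ and is known only to agent $i$. She cannot say which key she needs before she learns $\theta_l$.

It matters that there is a separate key for each other agent. With a single key for each whole profile, the mechanism could average over guesses that are wrong in just one coordinate, and so spread the demand for keys thinly. The following two lemmas provide the two devices.

\begin{lemma}\label{lem:bottle}
Let $\Pi$ be a finite set, let $\T\subseteq[n]\times\Pi\times\Pi$, and let $\rho,\beta,\delta\in(0,1)$. Suppose that a probability space carries, for each $\pi\in\Pi$, an event $C(\pi)$ of probability $\beta$ and pairwise disjoint events $E_1(\pi),\dots,E_n(\pi)$, such that
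\[
\Pr[E_i(\pi)\mid C(\theta)]\ge\rho\qquad\text{for all }(i,\theta,\pi)\in\T.
\]
Then there is a set $J$ of at most $1+3\ln(2n|\Pi|^2)/(\delta^2\rho\beta)$ resources, and for each $\pi$ there are pairwise disjoint sets $T_1(\pi),\dots,T_n(\pi)\subseteq J$, with the following property.

Fix $\theta\in\Pi$. Suppose that each agent $i$ sends flow only on routes that contain some $T_i(\pi)$ with $(i,\theta,\pi)\in\T$, and that together the agents respect the unit capacities. Then the total flow is at most $\frac{1+\delta}{(1-\delta)\rho}$.
\end{lemma}

\begin{proof}
Let $|J|$ be the least integer above $3\ln(2n|\Pi|^2)/(\delta^2\rho\beta)$. Draw an independent sample of the probability space for each resource in $J$. Let $T_i(\pi)$ and $J(\theta)$ be the sets of resources whose samples lie in $E_i(\pi)$ and in $C(\theta)$, respectively. We want
\[
|J(\theta)|\le(1+\delta)\beta|J|\quad\text{for all }\theta,
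\qquad
|T_i(\pi)\cap J(\theta)|\ge(1-\delta)\rho\beta|J|\quad\text{for all }(i,\theta,\pi)\in\T.
\]
These are at most $2n|\Pi|^2$ conditions. By the Chernoff bounds, each fails with probability at most $\exp(-\delta^2\rho\beta|J|/3)<1/(2n|\Pi|^2)$. So some outcome satisfies all of them. For this outcome, each unit of flow uses at least $(1-\delta)\rho\beta|J|$ units of the capacity of $J(\theta)$, which is at most $(1+\delta)\beta|J|$.
\end{proof}

\begin{lemma}\label{lem:key}
Consider a deterministic mechanism of dimension at most $d$, a set $K$ of resources, and an integer $N\ge|K|$. Let $a\in[N]$ and $z\in K^N$ be independent and uniform. Suppose that agent $i$'s action is a function of $z$, and that the other agents' actions are functions of $a$. Then
\[
\E[x_{i,z_a}]\le\frac1{|K|}\sum_{j\in K}\E[x_{ij}]+\frac{\sqrt d}{N^{1/4}}.
\]
\end{lemma}

\begin{proof}
Fix $\tau\in(0,1)$. Let $\mathcal F$ be the family of the sets
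\[
\{(a,j)\in[N]\times K:x_{ij}(b_i,\bb_{-i}(a))>\tau\},
\]
where $b_i$ ranges over all actions. This family has VC dimension at most $d$. By Sauer's lemma~\cite{Sau72}, $|\mathcal F|\le(N^2+1)^d$, so $\ln|\mathcal F|\le2d\sqrt N$. For $S\in\mathcal F$ put
\[
X_S=\frac1N\sum_{a\in[N]}\Big(\mathbf 1[(a,z_a)\in S]-\frac{|\{j:(a,j)\in S\}|}{|K|}\Big).
\]
This is an average of $N$ independent centered variables, each confined to an interval of length $1$. Hoeffding's lemma gives $\E[e^{\lambda X_S}]\le e^{\lambda^2/(8N)}$ for all $\lambda$, and hence
\[
\E\Big[\max_{S\in\mathcal F}X_S\Big]\le\sqrt{\frac{\ln|\mathcal F|}{2N}}\le\frac{\sqrt d}{N^{1/4}}.
\]
Agent $i$'s action selects one member of $\mathcal F$ as a function of $z$. Therefore
\[
\Pr[x_{i,z_a}>\tau]-\frac1{|K|}\sum_{j\in K}\Pr[x_{ij}>\tau]\le\frac{\sqrt d}{N^{1/4}}.
\]
Integrating over $\tau$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
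Let $\sigma=m/\ln(2d)$ be sufficiently large, and let there be at least $(\ln m)^4$ agents. There is a finitely supported product distribution over route valuations, with $\OPT>0$, such that every mechanism of dimension at most $d$ and every strategy profile satisfy
\[
\OPT\ge(1-o(1))\,\psi(\sigma)\cdot\E[\SW(\bb)].
\]
The $o(1)$ term tends to zero as $\sigma\to\infty$.
\end{theorem}

\begin{proof}
Let $k$ be the largest integer with $(k\ln k)^{k+10}\le\sigma$. Then $k=(1+o(1))\psi(\sigma)$ and $k\le\ln m$. We use $n=k^4$ agents, and give any further agents the zero valuation. Let $K$ be a set of $n^4$ key resources, let $N=d^2n^4$, and let $\Pi=[N]^n$.

\emph{The bottleneck.} Let $Z(l,a)$, for $l\in[n]$ and $a\in[N]$, be independent bits, each equal to $1$ with probability $q=1/(n\ln k)$. Call agent $l$ a \emph{claimant} under $\pi\in\Pi$ if $Z(l,\pi_l)=1$. Let $E_i(\pi)$ be the event that $i$ is the only claimant. Let $C(\pi)$ be the event that there are exactly $k$ claimants. Its probability is
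\[
\beta=\binom nk q^k(1-q)^{n-k}\ge\Big(\frac{nq}k\Big)^k(1-nq)\ge\tfrac12(k\ln k)^{-k}.
\]
Let $\T$ consist of the triples $(i,\theta,\pi)$ such that $\pi_i=\theta_i$ and $\pi_l=\theta_l$ for fewer than $k^2$ agents $l\ne i$.

Fix such a triple and condition on $C(\theta)$. The set $Q$ of claimants under $\theta$ is a uniform $k$-subset of $[n]$, so it contains $i$ with probability $k/n$. Given this, the probability that it contains another agent $l$ with $\pi_l=\theta_l$ is at most $k^2(k-1)/(n-1)\le1/k$. The bits $Z(l,\pi_l)$ with $\pi_l\ne\theta_l$ are independent of $Q$, and all of them vanish with probability at least $1-1/\ln k$. Hence
\[
\Pr[E_i(\pi)\mid C(\theta)]\ge\rho:=\frac kn\Big(1-\frac1k\Big)\Big(1-\frac1{\ln k}\Big).
\]
Apply Lemma~\ref{lem:bottle} with $\delta=1/k$ to obtain a set $J$, disjoint from $K$, and sets $T_i(\pi)$. Here $\ln(2n|\Pi|^2)=O(k^4\ln(dk))$ and $1/(\delta^2\rho)=O(k^5)$. So for large $k$,
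\[
|J|+|K|=O\big(k^9(k\ln k)^k\ln(dk)\big)+k^{16}\le(k\ln k)^{k+10}\ln(2d)\le m.
\]
The remaining resources are not used.

\emph{The prior.} Agent $i$ draws a uniform label $\theta_i\in[N]$ and uniform keys $\kappa_i(l,a)\in K$ for all $l\ne i$ and $a\in[N]$. All these draws are independent. For every $\pi\in\Pi$ with $\pi_i=\theta_i$, she has the route
\[
R_i(\pi)=T_i(\pi)\cup\{\kappa_i(l,\pi_l):l\ne i\}.
\]
Her valuation depends only on her own draws, so the valuations are independent.

\emph{The optimum.} The sets $T_i(\theta)$ are disjoint, and the keys $\kappa_i(l,\theta_l)$ are independent and uniform. So $R_i(\theta)$ meets another agent's route $R_l(\theta)$ with probability at most $n^3/|K|=1/n$. The agents with no such conflict can all send one unit of flow. Thus $\OPT\ge n-1$.

\emph{The mechanism.} It suffices to bound the expected welfare for each outcome of the coins of the mechanism and of the agents. We may therefore assume that both are deterministic.

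Fix $l\ne i$, and condition on all draws except $a=\theta_l$ and $z=\kappa_i(l,\cdot)$. Then agent $i$'s action is a function of $z$, and the other actions are functions of $a$. Apply Lemma~\ref{lem:key} and remove the conditioning. By the choice of $N$,
\[
\E[x_{i,\kappa_i(l,\theta_l)}]\le\frac1{|K|}\sum_{j\in K}\E[x_{ij}]+\frac1n.
\]
Summing over all pairs and using $\sum_i x_{ij}\le1$ gives
\begin{equation}\label{eq:keys}
\sum_i\sum_{l\ne i}\E[x_{i,\kappa_i(l,\theta_l)}]\le2n.
\end{equation}

Now fix the draws, and let each agent $i$ choose a maximum flow for her allocation $x_i$. Together these flows respect the unit capacities. Call $R_i(\pi)$ \emph{far} if $(i,\theta,\pi)\in\T$, and \emph{near} otherwise. By Lemma~\ref{lem:bottle}, the total flow on far routes is at most $(1+o(1))n/k$.

All routes $R_i(\pi)$ with $\pi_l=\theta_l$ contain the resource $\kappa_i(l,\theta_l)$, so together they carry at most $x_{i,\kappa_i(l,\theta_l)}$. A near route is counted in this way for at least $k^2$ agents $l\neq i$. By~\eqref{eq:keys}, the expected total flow on near routes is therefore at most $2n/k^2$. Altogether,
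\[
\E[\SW(\bb)]\le(1+o(1))\frac nk+\frac{2n}{k^2}=(1+o(1))\frac nk.
\]
Comparing this with $\OPT\ge n-1$ completes the proof.
\end{proof}

If $d=2^{m^{o(1)}}$, then $\sigma=m^{1-o(1)}$ and $\psi(\sigma)=(1-o(1))\psi(m)$. Capped proportional allocation has dimension at most $m$ by Proposition~\ref{prop:dim}. We obtain the result stated in the introduction.

\begin{corollary}
Consider independent concave valuations and at least $(\ln m)^4$ agents. Among mechanisms of dimension $2^{m^{o(1)}}$, the best welfare ratio that can be guaranteed at all Bayesian equilibria is $(1+o(1))\ln m/\ln\ln m$. Capped proportional allocation attains it. The ratio does not improve if the mechanism knows the prior and selects the equilibrium. No mechanism of dimension $2^{o(m)}$ achieves a constant ratio.
\end{corollary}

\section{Mechanisms with Several Rounds}

The instance above is solved in two rounds: the agents announce their labels and then their keys. In this section we show that deeper instances defeat any fixed number of rounds.

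In an \emph{$(r,B)$-protocol} there are $r$ rounds. In each round, all agents simultaneously write $B$ bits each on a public board. A message may depend on the sender's valuation, the earlier messages, and private or public coins. The allocation is a function of the final board and the public coins. This describes any play of an $r$-round mechanism with $B$-bit bids, whatever feedback it gives between rounds. We begin with a standard round-elimination argument, which takes the place of Lemma~\ref{lem:key}.

\begin{lemma}\label{lem:chase}
Suppose that $r+1$ distinct agents hold independent uniformly random tables $G_1,\dots,G_{r+1}$, where $G_t:[N]^{t-1}\to[N]$ for $t\le r$ and $G_{r+1}:[N]^r\to K$. All other inputs are fixed. Let $a_t=G_t(a_1,\dots,a_{t-1})$ and $z=G_{r+1}(a_1,\dots,a_r)$. Then every deterministic $(r,B)$-protocol satisfies, for each agent $i$,
\[
\E[x_{iz}]\le\frac1{|K|}\sum_{j\in K}\E[x_{ij}]+2^r\sqrt{rB/N}.
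\]
\end{lemma}

\begin{proof}
Let $H_t$ consist of the board after $t$ rounds, together with $a_1,\dots,a_t$. Let $Y_t$ consist of the restrictions of $G_{t+1},\dots,G_{r+1}$ to arguments that begin with $a_1,\dots,a_t$. Thus $Y_0$ is the whole input and $Y_r=z$. Let $\delta_t$ be the total variation distance between the law of $(H_t,Y_t)$ and the law obtained by replacing $Y_t$ with an independent uniform variable. Then $\delta_0=0$. We show that, for $t<r$,
\begin{equation}\label{eq:round}
\delta_{t+1}\le2\delta_t+\sqrt{rB/N}.
\end{equation}
This gives $\delta_r\le2^r\sqrt{rB/N}$, and the lemma follows because the allocation is a function of $H_r$.

Each value of $H_t$ imposes a separate condition on each table, so the tables are independent given $H_t$. Consequently, given $H_t$, the next messages are produced from $Y_t$ by independent random channels, one for each agent. Each channel sees only its own agent's part of $Y_t$. Define the channels arbitrarily on inputs of probability zero. Consider a modified experiment that keeps $H_t$ and the channels, but makes $Y_t$ uniform and independent of $H_t$. This changes the law of $(H_{t+1},Y_{t+1})$ by at most $\delta_t$.

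In the modified experiment, fix $H_t$ and write $Y_t=(a_{t+1},W_1,\dots,W_N)$. Here $W_a$ is the part of $G_{t+2},\dots,G_{r+1}$ whose arguments begin with $a_1,\dots,a_t,a$, so $Y_{t+1}=W_{a_{t+1}}$. Let $M$ denote the new messages of the holders of these tables, which have at most $rB$ bits in total. The $W_a$ are independent, so their mutual informations with $M$ satisfy $\sum_a I(W_a;M)\le rB$.

The pointer $a_{t+1}$ is uniform. Together with the remaining new messages, it is independent of $(W_1,\dots,W_N,M)$. By Pinsker's and Jensen's inequalities, the law of $(H_{t+1},Y_{t+1})$ is therefore within $\sqrt{rB/N}$ of the law in which $Y_{t+1}$ is independent and uniform. Returning to the original experiment costs $\delta_t$ for the joint law and $\delta_t$ for the marginal of $H_{t+1}$. This proves~\eqref{eq:round}.
\end{proof}

\begin{theorem}\label{thm:rounds}
Let $r,B\ge1$, let $\sigma=m/\ln(2B)$ exceed a sufficiently large absolute constant, and let there be at least $(\ln m)^2$ agents. There is a finitely supported product distribution over route valuations, with $\OPT>0$, on which every $(r,B)$-protocol satisfies
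\[
\OPT\ge\frac{\psi(\sigma)^{1/r}}{112\,r}\cdot\E[\SW].
\]
In particular, for $B\le2^{\sqrt m}$, a constant ratio requires $r=\Omega(\ln\ln m/\ln\ln\ln m)$.
\end{theorem}

\begin{proof}
Let $k=\lfloor\psi(\sigma)^{1/r}/4\rfloor$. If $k<14r$, the claimed factor is below $1$ and there is nothing to prove. Otherwise put
\[
\Lambda=(4k)^r,\qquad n=\Lambda^2,\qquad N=4^r rBn^2,\qquad |K|=n^{2r+2}.
\]
We have $\Lambda\le\psi(\sigma)$, so $\Lambda^\Lambda\le\sigma$ and $n\le(\ln m)^2$. Also $\Lambda\ge\max\{4^r,\psi(\sigma)/2^r\}\ge\psi(\sigma)^{2/3}$, so $\Lambda$ is large. As before, agents beyond the first $n$ have the zero valuation.

\emph{Labelings.} A \emph{node} of depth $t\le r$ is a sequence $w\in[n]^t$. For $t<r$, its children are the sequences $wl$ with $l\in[n]$. A \emph{labeling} $\pi$ assigns an element of $[N]$ to each nonempty node, and $\Pi$ is the set of labelings. We write $\pi[w]\in[N]^t$ for the labels along the path from the root to $w$.

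Given two labelings $\theta$ and $\pi$, call $w$ \emph{correct} if $\pi[w]=\theta[w]$. Let $f_t$ be the fraction of the nodes of depth $t$ that are correct. Note that $f_0=1$.

\emph{The bottlenecks.} We build one for each depth $t\in[r]$. Let $s=(4k)^{t-1}$ and $q=1/(2ns)$. Let $\T_t$ consist of the triples $(i,\theta,\pi)$ such that
\begin{itemize}
\item $f_{t-1}\ge(4k)^{-(t-1)}$ and $f_t<(4k)^{-t}$, and
\item whenever a node $w$ of depth $t-1$ is correct, so is $wi$.
\end{itemize}

Draw independent uniform nodes $w_1,\dots,w_s$ of depth $t-1$. Also draw independent bits $Z(u,l,a)$, for $u\in[s]$, $l\in[n]$ and $a\in[N]^t$, each equal to $1$ with probability $q$. A labeling $\pi$ defines the $s\times n$ matrix
\[
Z^\pi(u,l)=Z(u,l,\pi[w_ul]).
\]
Let $E_i(\pi)$ be the event that column $i$ is the only nonzero column of $Z^\pi$. Let $C(\pi)$ be the event that exactly $k$ columns consist of ones and all other columns are zero. Whatever the nodes $w_u$ are, $C(\pi)$ has probability
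\[
\beta=\binom nk q^{sk}(1-q)^{s(n-k)}\ge\tfrac12(2ns)^{-sk}\ge\tfrac12\Lambda^{-3\Lambda/4},
\]
where we used $2ns\le\Lambda^3$ and $sk\le\Lambda/4$.

Fix $(i,\theta,\pi)\in\T_t$ and condition on $C(\theta)$. The nodes $w_u$ remain independent and uniform. The set $Q$ of nonzero columns of $Z^\theta$ is a uniform $k$-subset, independent of them, and contains $i$ with probability $k/n$. Given that $i\in Q$, consider two bad events.
\begin{itemize}
\item No $w_u$ is correct. This has probability $(1-f_{t-1})^s\le1/e$.
\item Some $w_ul$ with $l\in Q\setminus\{i\}$ is correct. By the union bound, this has probability at most $s\cdot\frac{k-1}{n-1}\cdot nf_t\le skf_t<1/4$.
\end{itemize}
Suppose that neither occurs. Then some $w_ui$ is correct, so column $i$ of $Z^\pi$ is nonzero. In any other column, an entry at a correct node equals the corresponding entry of $Z^\theta$, which is $0$. The entries at incorrect nodes are fresh bits, and all of them vanish with probability at least $1-nsq=1/2$. Hence
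\[
\Pr[E_i(\pi)\mid C(\theta)]\ge\frac kn\Big(1-\frac1e-\frac14\Big)\frac12\ge\frac k{6n}.
\]

Lemma~\ref{lem:bottle}, with $\rho=k/(6n)$ and $\delta=1/3$, gives a set $J_t$, sets $T_i^t(\pi)\subseteq J_t$, and the flow bound $12n/k$. Take $J_1,\dots,J_r$ and $K$ to be disjoint. Since $\ln|\Pi|\le2n^r\ln N$ and $r\le\log_4\Lambda$, the number of resources used is at most
\[
\Lambda^{3\Lambda/4+O(r)}\ln(2B)\le\Lambda^\Lambda\ln(2B)\le m.
\]

\emph{The prior.} Agent $i$ draws the following tables independently and uniformly.
\begin{itemize}
\item For each node $w$ of depth $t<r$, a table $g_{wi}:[N]^t\to[N]$.
\item For each node $w$ of depth $r$, a table $\kappa_{i,w}:[N]^r\to K$.
\end{itemize}
A labeling $\pi$ is \emph{consistent} with agent $i$ if $\pi(wi)=g_{wi}(\pi[w])$ for all nodes $w$ of depth less than $r$. For each such labeling she has the route
\[
R_i(\pi)=T_i^1(\pi)\cup\dots\cup T_i^r(\pi)\cup\{\kappa_{i,w}(\pi[w]):w\in[n]^r\}.
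\]
By induction on the depth, exactly one labeling $\theta$ is consistent with all agents. The route $R_i(\theta)$ shares a key with another agent's route $R_l(\theta)$ with probability at most $n^{2r+1}/|K|=1/n$. So $\OPT\ge n-1$.

\emph{The protocol.} Fix all coins, and let each agent choose a maximum flow for her allocation. Consider a route $R_i(\pi)$. Both $\pi$ and $\theta$ are consistent with agent $i$, so $wi$ is correct whenever $w$ is a correct node of depth less than $r$. If $f_t<(4k)^{-t}$ for some $t$, then $(i,\theta,\pi)\in\T_t$ for the least such $t$. The total flow on all routes of this kind is at most $12rn/k$.

Every other route has $f_r\ge1/\Lambda$. Call $w\in[n]^r$ \emph{good for $i$} if its $r$ entries and $i$ are all distinct. The fraction of nodes that are not good is at most $r^2/n\le1/(2\Lambda)$. So each of agent $i$'s remaining routes has at least $n^r/(2\Lambda)$ correct good nodes $w$, and contains the key $\kappa_{i,w}(\theta[w])$ for each of them. Her flow on these routes is therefore at most
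\[
\frac{2\Lambda}{n^r}\sum_{w\text{ good for }i}x_{i,\kappa_{i,w}(\theta[w])}.
\]
For a good $w$, the $r$ tables along the path to $w$ and the table $\kappa_{i,w}$ belong to distinct agents. Condition on all other tables and apply Lemma~\ref{lem:chase}. By the choice of $N$, each term of the sum has expectation at most $\frac1{|K|}\sum_{j\in K}\E[x_{ij}]+\frac1n$. Summing over $i$, the expected flow on the remaining routes is at most $4\Lambda\le n/k$.

Thus $\E[\SW]\le13rn/k$. The ratio is at least $k/(14r)\ge\psi(\sigma)^{1/r}/(112r)$. For the last claim, if $B\le2^{\sqrt m}$ then $\psi(\sigma)=\Omega(\psi(m))$, and a constant ratio forces $r\ln(2r)=\Omega(\ln\ln m)$.
\end{proof}

\section{Subadditive Valuations}

In~\cite{CST16}, the lower bound of $2$ for all simple mechanisms is proved for approximate equilibria, and exact equilibria are treated only for scale-free mechanisms. In the Bayesian setting our construction removes this restriction.

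\begin{theorem}
Let $d=2^{o(m)}$, and let there be at least $(\ln m)^4$ agents. There is a product distribution over subadditive valuations on which every mechanism of dimension at most $d$, under every strategy profile, has expected welfare at most $(1/2+o(1))\OPT$.
\end{theorem}

\begin{proof}
Take the prior of Theorem~\ref{thm:lower}. For each of its $n$ active agents, let $v_i'(\mathbf 0)=0$ and $v_i'(x)=1+\min\{1,v_i(x)\}$ for $x\ne\mathbf 0$. Every nonzero bundle has value in $[1,2]$, so $v_i'$ is subadditive. An agent who receives a whole route has value $2$, so the expected optimum is at least $2(n-1)$. The expected welfare of any play is at most $n+(1+o(1))n/k$, and $k\to\infty$.
\end{proof}

\section{Budget Constraints}

We now let the agents have independent types $t_i=(v_i,c_i)$, where agent $i$'s bids may total at most $c_i$. As in~\cite{CV16,CST16}, we evaluate a random allocation by its \emph{effective welfare}
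\[
\sum_i\E_{t_i}\big[\min\{\E[v_i(x_i)\mid t_i],\,c_i\}\big].
\]
For concave valuations, those papers bound the Bayesian PoA for a single resource. The capped mechanism handles any number of resources.

\begin{theorem}
For independent types with concave valuations and budgets, capped proportional allocation with $L=L(m)$ has Bayesian PoA at most $L+3$ with respect to the effective welfare.
\end{theorem}

\begin{proof}
Fix an equilibrium and define $\mu_j$ as in Lemma~\ref{lem:dev}. Let $\oo(\mathbf t)$ be any allocation rule, and let $\alpha=1/(L+2)$. For a type $t_i$, put
\[
y_i=\E[o_i(\mathbf t)\mid t_i],\qquad W_i=\min\{v_i(y_i),c_i\},\qquad P_i=\sum_jy_{ij}\mu_j.
\]
By Jensen's inequality, $\sum_i\E[W_i]$ is at least the effective welfare of $\oo$. Let $V_i$ and $Q_i$ be the expected value and the expected payment of type $t_i$ at equilibrium. We claim that
\[
V_i-Q_i\ge\alpha W_i-P_i.
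\]
If $P_i<c_i$, the agent can afford to bid slightly more than $y_{ij}\mu_j$ on each resource, and the claim follows from~\eqref{eq:dev}. Otherwise the right side is at most $0$, and she can bid zero.

If $V_i\le c_i$, the claim gives $\min\{V_i,c_i\}\ge\alpha W_i-P_i+Q_i$. If $V_i>c_i$, then $\min\{V_i,c_i\}=c_i$, which is at least $W_i$ and at least $Q_i$. In both cases,
\[
(1+\alpha)\min\{V_i,c_i\}\ge\alpha W_i-P_i+Q_i.
\]
Take expectations and sum over $i$. Since $\sum_i\E[P_i]\le\sum_j\mu_j=\sum_i\E[Q_i]$, the PoA is at most $(1+\alpha)/\alpha=L+3$.
\end{proof}

When the budgets exceed all values, effective welfare equals social welfare. So Theorem~\ref{thm:lower} shows that this bound is also asymptotically optimal.

\section{Networks and the Polyhedral Environment}

In a large network each route usually has few links. We show that the number of resources can then be replaced by the route length. The same argument covers the polyhedral environment of~\cite{CST16}, where an agent's rate is $\min_{j:a_j>0}x_j/a_j$ for her vector $a$ of requirements.

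\begin{theorem}
Suppose that the valuations are independent, and that each has one of the following forms, with $U$ non-decreasing and $U(0)=0$.
\begin{enumerate}
\item[(a)] $U(v(x))$, where $U$ is concave and $v$ is a route valuation whose routes have at most $\Delta$ resources each.
\item[(b)] $U(\min_{j:a_j>0}x_j/a_j)$, where $U$ is subadditive and $a\ge0$ has between $1$ and $\Delta$ nonzero entries.
\end{enumerate}
With $L=L(\Delta)$, the Bayesian PoA of capped proportional allocation is at most $L+2=(1+o(1))\ln\Delta/\ln\ln\Delta$, for any number of resources.
\end{theorem}

\begin{proof}
It suffices to establish~\eqref{eq:dev}, since the rest of the proof of Theorem~\ref{thm:upper} is unchanged. By Lemma~\ref{lem:dev}, a fixed set of at most $\Delta$ resources avoids $F$ with probability at least $1-1/L$. In case (b), apply this to the support of $a$ and use $U(z/L)\ge U(z)/L$.

In case (a), take a maximum flow for the target $y$. We may assume that its value $v(y)$ is positive. Let $\phi$ be the fraction of this flow on routes that avoid $F$, so that $\E[\phi]\ge1-1/L$. After deviating, the agent can send at least $\phi\,v(y)/L$. By concavity, her value is at least $\phi\,U(v(y))/L$. Taking expectations gives~\eqref{eq:dev}.
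\end{proof}

For valuations of form (a), Theorem~\ref{thm:lower} with $m=\Delta$ shows that no mechanism of dimension $2^{\Delta^{o(1)}}$ has an asymptotically better guarantee.

\end{document}
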